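# Oblivious Forwarding and Offloading of Task Graphs in Undirected Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative edge computing, forwarding and offloading decisions are usually adapted to the measured load of the network. We show that this feedback is worth only a logarithmic factor in capacity, provided links are undirected and processors differ only in speed. Every such network with $n$ nodes has an *oblivious* rule, which places and routes each job knowing only that job's task graph. On every feasible workload, the rule keeps all mean link and processor loads within $O(\log n)$ times capacity. One rule serves all service chains and task DAGs, including those with multicast and recomputation. It is computable in randomized polynomial time, and the order $\log n$ is optimal.

We then treat the M/M/1 delay cost, for connected task graphs whose inputs and outputs are pinned to at most $k$ nodes, with capacities and integer task parameters bounded by $U$. There is a rule that sees only a job's task graph and delay target, and meets all jointly achievable targets with speed-up $k^3\,\mathrm{polylog}(nU)$. A factor $\Omega(k)$ is necessary. Finally, with two incompatible processor types, the best oblivious ratio can be $\Omega(n)$.

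## I. Introduction

An edge application, such as a partitioned neural network, consists of dependent tasks that may run on different devices. Moving a task to a stronger processor consumes bandwidth, and the amount depends on where the application is cut. Applications with very different ratios of data to computation share the same links and processors. The right placement for one application therefore seems to depend on all the others.

Existing methods with guarantees resolve this dependence by coordination. Zhang and Yeh [1] extend Gallager's algorithm [2] to service chains. They minimize a congestion-dependent cost by repeatedly broadcasting marginal costs for every stage of every application, and they leave task DAGs to future work. Throughput-optimal policies for chains [3] and DAGs [4] steer jobs by virtual queue lengths, and [4] needs an NP-hard placement step for general DAGs. Online embedding algorithms [5], [6] track the current loads. Cut bounds for computation in networks are studied in [7], [8].

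For pure forwarding, coordination is known to be almost unnecessary. Räcke [9] proved that every undirected network has a traffic-independent routing whose congestion is within $O(\log n)$ of optimal. Ghaffari, Haeupler and Zuzic [10] added hop constraints at a polylogarithmic loss. In these theorems the endpoints of each flow are given. Offloading must choose the endpoints, and with them the amount of data to send. The theorems also do not apply to the usual layered graph of a service chain, which is directed and whose layers share capacities. To our knowledge, no comparable oblivious guarantee was known for joint forwarding and offloading.

This paper gives such a guarantee. We build a random hierarchy of clusters from the network alone. Each cluster receives a *threshold*, the number of bits worth sending across its boundary to remove one unit of work from it. A job solves one minimum-cut problem on its own task graph for each cluster, and these cuts always fit together into a valid execution.

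Our contributions are as follows. The two positive results assume undirected links and processors that differ only in speed.

- We construct an $O(\log n)$-competitive oblivious rule for all task DAGs at once (Theorem 1). The ratio does not depend on the number or shape of the applications, or on any size, workload or capacity.
- For the queueing cost of [1] and bounded applications with at most $k$ terminals, we meet all jointly achievable delay targets obliviously, with speed-up $k^3\,\mathrm{polylog}(nU)$ (Theorem 2). A chain or DAG with one source and one destination has $k\le2$.
- We show that processors lose a logarithm however much links are sped up, that two processor types can force a linear ratio, and that the delay result must lose $\Omega(k)$ (Propositions 1–3).

We borrow several ideas. Mixing the tree embeddings of [11] by multiplicative weights is Räcke's method [9]. Assigning tasks to two processors by a minimum cut, and the nesting of these cuts as a parameter varies, go back to Stone [12]. The disjointness of isolating cuts is used in [13]. The new step is to choose processors and thresholds so that one mixture controls links and processors for every application.

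Section II gives the model, and Section III states the main theorem. Section IV describes the algorithm, Section V treats delay, and Section VI gives lower bounds. The two theorems are proved in the Appendix.

## II. Problem Formulation

**Network.** The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes. Its $m=|E|+n$ *resources* are the links and the processors at the nodes. Resource $j$ has capacity $c_j>0$. For $S\subseteq V$, let $\partial S$ be the set of links with exactly one end in $S$. For a vector $x$ indexed by resources, $x(S)$ is its sum over the processors in $S$, and $x(\partial S)$ is its sum over the links in $\partial S$.

**Applications.** An application $a$ is a finite DAG on a task set $\mathcal T_a$. Task $u$ needs work $w_u\ge0$ and produces an output of size $L_u\ge0$, which all its successors need. Each task is declared either *single-site* or *replicable*. Some single-site tasks of zero work are *pinned* to given nodes and represent sources and destinations. These nodes are the *terminals* of $a$.

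An *execution* chooses for each task $u$ a nonempty set of sites $P_u\subseteq V$ and a set of links $E_u\subseteq E$, subject to two requirements:

- A single-site task has one site, and a pinned task has the prescribed site.
- For every arc $(u,u')$, each node of $P_{u'}$ is joined to some node of $P_u$ by a path in $E_u$.

The execution puts load $\sum_{u:e\in E_u}L_u$ on link $e$ and load $\sum_{u:v\in P_u}w_u$ on processor $v$.

**Strategies.** A *strategy* for $a$ is a distribution over its executions. We write $x^a$ for its mean load vector. A *workload* is a finite set of applications with rates $r_a>0$, and its total load is

$$F=\sum_a r_a x^a. \tag{1}$$

The workload is *feasible* if some strategies give $F\le c$.

An *oblivious rule* assigns to each application a strategy that depends only on that application and the network. The rule is *$\alpha$-competitive* if it gives $F\le\alpha c$ on every feasible workload.

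**Relation to [1].** A service chain with one source is a path of single-site tasks with both ends pinned. A chain with several sources counts as one application per source. The mean flows of a strategy determine the forwarding fractions used in [1].

We restrict that model in two ways. First, links are undirected. Using two opposite links of equal capacity instead changes only constants. Second, the computational weight of a task at a node is a task factor times a node factor, and the latter is absorbed into $c_v$. Section VI shows that neither restriction can simply be dropped.

## III. Cut Conditions

We first describe how an application can be divided between a node set and its complement. Fix an application with task set $\mathcal T$.

A *split* is a pair $\sigma=(I,O)$ of disjoint task sets whose union contains every single-site task. Tasks in $I$ run only inside, tasks in $O$ run only outside, and the others run on both sides. Task $u$ *crosses* $\sigma$ if either

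- $u\in I$ and some successor of $u$ is not in $I$, or
- $u\in O$ and some successor of $u$ is not in $O$.

The traffic and the inside work of a split are

$$L(\sigma)=\sum_{u\text{ crosses }\sigma}L_u,\qquad w(\sigma)=\sum_{u\notin O}w_u .$$

A split *fits* $S\subseteq V$ if the tasks pinned in $S$ lie in $I$ and the other pinned tasks lie in $O$. For $\theta\ge0$, define

$$\gamma_a(S,\theta)=\min\{L(\sigma)+\theta\, w(\sigma):\ \sigma\text{ fits }S\}. \tag{2}$$

Let $W_a=\sum_u w_u$ be the total work of $a$.

**Lemma 1 (Necessary condition).** *Every strategy satisfies $\gamma_a(S,\theta)\le x^a(\partial S)+\theta x^a(S)$ and $W_a\le x^a(V)$. Hence every feasible workload satisfies*

$$\sum_a r_a\gamma_a(S,\theta)\le c(\partial S)+\theta c(S)\quad\text{for all }S\subseteq V,\ \theta\ge 0,\qquad \sum_a r_aW_a\le c(V). \tag{3}$$

*Proof.* Given an execution, put $I=\{u:P_u\subseteq S\}$ and $O=\{u:P_u\cap S=\emptyset\}$. This split fits $S$. If $u$ crosses it, then $E_u$ meets $\partial S$. If $u\notin O$, then $u$ runs at least once in $S$. Every task runs at least once in $V$. Take expectations. ∎

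Our main result is that one fixed rule serves every workload satisfying this condition.

**Theorem 1 (Oblivious offloading).** *There is $\alpha=O(\log n)$, depending only on $n$, such that every network of Section II has an oblivious rule giving $F\le\alpha c$ on every workload that satisfies (3). In particular, the rule is $\alpha$-competitive.*

*The rule is built from the network in expected polynomial time. Drawing an execution requires at most $2n$ minimum cuts in graphs of size linear in the application.*

Running times count arithmetic operations. The proof is in Appendix A.

## IV. Oblivious Algorithm

For splits $\sigma=(I,O)$ and $\sigma'=(I',O')$, write $\sigma\le\sigma'$ if $I\subseteq I'$ and $O\supseteq O'$. The following are again splits:

$$\sigma\wedge\sigma'=(I\cap I',\,O\cup O'),\qquad \sigma\vee\sigma'=(I\cup I',\,O\cap O'),\qquad \bar\sigma=(O,I).$$

**Independent cuts are consistent.** A job will solve (2) separately for many sets $S$. The answers never conflict.

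**Lemma 2.** *Problem (2) has a least minimizer $\sigma(S,\theta)$. Moreover:*

1. *If $S\subseteq S'$ and $\theta\ge\theta'$, then $\sigma(S,\theta)\le\sigma(S',\theta')$.*
2. *If $S\cap S'=\emptyset$, then $\sigma(S,\theta)\le\overline{\sigma(S',\theta')}$ for all $\theta,\theta'\ge0$.*

For example, consider a chain with its source in $S$ and its destination outside. The least minimizer keeps the first $i$ tasks inside, where $i$ is the first index minimizing $L_i+\theta(w_1+\dots+w_i)$.

**From cuts to an execution.** Suppose each vertex $A$ of a rooted tree carries a split $\sigma_A=(I_A,O_A)$. Call these splits *consistent* if the root carries $(\mathcal T,\emptyset)$, each split is at most the split of its parent, and $\sigma_A\le\bar\sigma_B$ for all distinct siblings $A,B$. Assign task $u$ to the vertices

$$N_u=\{A:\ u\notin O_A,\text{ and }u\notin I_C\text{ for every child }C\text{ of }A\}. \tag{4}$$

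Send its output over the edge above $C$ whenever $u$ crosses $\sigma_C$.

**Lemma 3.** *For consistent splits, $N_u$ is nonempty, and it is a single vertex if $u$ is single-site. If $u\in I_A$ for a leaf $A$, then $N_u=\{A\}$. For each arc $(u,u')$, every vertex of $N_{u'}$ is joined to $N_u$ by edges that carry the output of $u$.*

Thus the edge above $C$ carries traffic $L(\sigma_C)$, and vertex $A$ performs only tasks outside $O_A$.

**Templates.** A *template* has four parts:

- a laminar family of nonempty node sets containing $V$ and all singletons, viewed as a tree in which $S^+$ is the parent of $S$;
- a *hub* $h(S)\in S$ for each set, where a non-singleton inherits the hub of one of its children;
- a simple path $\Pi_S$ from $h(S)$ to $h(S^+)$ for each $S\ne V$, which is empty if these hubs coincide;
- thresholds $\theta_S>0$ for $S\ne V$ that do not increase toward the root.

The sets with hub $v$ are nested. Let $S_v$ be the largest of them. The template *reserves* the amounts

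$$\rho_e=\sum_{S:\,e\in\Pi_S}\bigl(c(\partial S)+\theta_Sc(S)\bigr),\qquad \rho_v=c(S_v)+\frac{c(\partial S_v)}{\theta_{S_v}}, \tag{5}$$

where the last fraction is omitted if $S_v=V$. These amounts will bound the load of every workload satisfying (3). The key fact is that they can be made cheap at any given prices.

**Lemma 4.** *There is $\alpha_0=O(\log n)$ such that, for any resource prices $p_j>0$, one can find in expected polynomial time a template with $\sum_jp_j\rho_j\le\alpha_0\sum_jp_jc_j$.*

**Algorithm 1: Oblivious offloading.**

*Once for the network:*

1. Set $z_j=0$ for every resource, and set $\Lambda=0$.
2. While $\Lambda<1$:
   - Obtain a template from Lemma 4 with prices $p_j=2^{z_j}/c_j$.
   - Store it with probability $\lambda=\min\{1-\Lambda,\ 1/\max_j(\rho_j/c_j)\}$.
   - Add $\lambda\rho_j/c_j$ to each $z_j$, and add $\lambda$ to $\Lambda$.

*For each job:*

3. Draw a stored template.
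4. Set $\sigma_V=(\mathcal T,\emptyset)$, and set $\sigma_S=\sigma(S,\theta_S)$ for the other sets of the template.
5. Run task $u$ once at each node of $\{h(S):S\in N_u\}$. Send its output over $\Pi_S$ whenever $u$ crosses $\sigma_S$.

**Complexity.** Let $i_u$ and $y_u$ be the indicators of $u\in I$ and $u\notin O$. The objective in (2) equals

$$\sum_u L_u\Bigl[\max_{u'}(i_u-i_{u'})^++\max_{u'}(y_{u'}-y_u)^+\Bigr]+\theta\sum_uw_uy_u ,$$

where $u'$ ranges over the successors of $u$ and an empty maximum is zero. The constraints are the pins and $i_u\le y_u$, with equality for single-site tasks.

This is a directed minimum-cut problem in which value 1 means the source side. Each maximum needs one auxiliary vertex, and the constraints are arcs of infinite capacity. The smallest optimal source side gives the least minimizer. A template has fewer than $2n$ sets. Once the templates are distributed, no load measurements or marginal costs are exchanged.

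## V. Delay Targets

With the M/M/1 costs of [1] and $F<c$, the delay of application $a$ is

$$D_a=\sum_j\frac{x^a_j}{c_j-F_j},\qquad\text{so that}\qquad \sum_ar_aD_a=\sum_j\frac{F_j}{c_j-F_j}. \tag{6}$$

The right side is the aggregate queueing cost minimized in [1]. For a chain, $D_a$ is the mean end-to-end delay in that model. For a DAG, it adds the times spent in all transmissions and computations, including those on parallel branches. A *speed-up* of $\beta$ replaces $c$ by $\beta c$.

Even in pure routing, the right choice between a short narrow route and a long wide one depends on the traffic [10]. We therefore let each application state one number, its delay target $\tau_a$.

Let $U\ge2$ be an integer. Call an application *$(k,U)$-bounded* if:

- its DAG is weakly connected, and every task without a predecessor is pinned;
- it has at most $k$ terminals;
- its sizes are positive integers and its works are nonnegative integers, with $\sum_uL_u\le U$ and $\sum_uw_u\le U$.

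**Theorem 2 (Oblivious delay guarantee).** *Consider a network of Section II with all capacities in $[1,U]$. There is a rule that chooses a strategy from the network, $U$, the application and its target alone, and has the following property for some $\beta=k^3\,\mathrm{polylog}(nU)$.*

*Suppose a workload of $(k,U)$-bounded applications has strategies with total load below $c$ and $D_a\le\tau_a$ for all $a$. Then, with speed-up $\beta$, the rule uses at most half of every resource and achieves $D_a\le\tau_a$ for all $a$.*

The targets may in particular be the delays at a minimizer of the aggregate cost (6). The rule in the faster network then matches that optimum for each application separately.

Theorem 2 is an existence result, and we claim no running time for it. Its proof, in Appendix B, uses Theorem 1 to replace a task graph by $O(k\log U)$ independent path requests, to which [10] applies.

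## VI. Lower Bounds

Pure forwarding is a special case of our model. Hence links must lose $\Omega(\log n)$ on grids [14], and directed networks can force a loss of $\Omega(\sqrt n)$ [15]. We now show what computation adds. The first construction adapts the load-balancing example of [16].

**Proposition 1.** *For every $n=2^q\ge2$ and $A\ge1$ there is a path network on $n$ nodes with the following property. Any oblivious rule that keeps link loads within $A$ times capacity on feasible workloads of one-task chains loads some processor to at least $q/4$ times capacity on one such workload.*

*Proof.* Give each processor capacity 1, and let $M=4An$. Partition the path into dyadic blocks, where level-$i$ blocks have $2^i$ nodes. A link whose ends first share a block at level $i$ has capacity $2nM^{-i}$.

For a level-$i$ block $B$, chain $a_B$ starts and ends at the first node of $B$. Its task has work 1, and its input and result have size $M^{-i}$. This chain alone is feasible at rate 1. Since $c(\partial B)\le4nM^{-i-1}$, the rule runs its task outside $B$ with probability at most $2An/M=1/2$.

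For a node $v$, let $B_i$ be its level-$i$ block, and give $a_{B_i}$ rate $2^{i-1}$ for $1\le i\le q$. This workload is feasible: spread $a_{B_i}$ evenly over $B_i\setminus B_{i-1}$. A level-$i$ link then carries only chains of level at least $i$, whose total rate is below $n$.

Averaged over $v$, the load that the rule puts on processor $v$ in this workload is at least $\frac1n\sum_{i=1}^q2^{i-1}\cdot\frac n{2^i}\cdot\frac12=q/4$. ∎

**Proposition 2.** *Suppose processors have two types and each unpinned task can run on only one type. There are trees with $n=6q+1$ nodes, with capacities spanning an exponential range, on which every oblivious rule has ratio at least $q/4$ for chains of three tasks.*

*Proof.* Let $M=4q(12q+1)$. The tree has a center $o$, of type 1 and capacity 1, and $2q$ branches. A branch has nodes $x,y,z$ of types $1,2,1$ and links $oy,xy,yz$. It is labeled by a rectangle $[i_0,i_1]\times[j_0,j_1]$, and its capacities are

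$$c_y=1,\quad c_{oy}=2,\quad c_x=M^{i_1},\quad c_{xy}=2M^{4q-i_0},\quad c_{yz}=2M^{j_1},\quad c_z=M^{4q-j_0}.$$

The labels are the $q$ rows and the $q$ columns of $\{1,\dots,q\}^2$.

Chain $(i,j)$ starts and ends at $o$. Its tasks have types $1,2,1$ and works $M^i,1,M^{4q-j}$. Its four stages have sizes $1,M^{4q-i},M^j,1$. A branch whose label contains $(i,j)$ can serve it at rate 1 by running the tasks at $x,y,z$.

Call an execution *bad* if it loads some resource to at least $M/2$ times capacity. Consider an execution that is not bad, and the branch that runs its second task.

- The output of the first task can use only links of the form $xy$. So the first task runs at this branch's $x$, which forces $i_0\le i\le i_1$.
- The output of the second task cannot use $oy$, and the third task cannot run at $x$. So the third task runs at $z$, which forces $j_0\le j\le j_1$.

Suppose the ratio is at most $q$. There are $12q+1$ resources, so by Markov's inequality each chain has a bad execution with probability at most $(12q+1)\cdot2q/M=1/2$. Each of the $q^2$ chains therefore uses its row or its column with probability at least $1/2$.

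Some branch, say row $i$, then receives total probability at least $q/4$ from the $q$ chains in its label. These chains are feasible together at rate 1, each on its own column. The rule loads the node $y$ of row $i$ to at least $q/4$. ∎

**Proposition 3.** *For every prime $p$ there is a network with $n=O(p^4)$ on which the guarantee of Theorem 2, with $k=U=p+1$, requires speed-up greater than $p/8$.*

*Proof.* Take a center $o$ and a node $t_g$ for each point $g$ of the affine plane of order $p$. Join $o$ to $t_g$ by a direct link and by $p+1$ disjoint paths of $p$ links each. All capacities are 2. Each line of the plane defines an application with unit sizes and target $2p$, which multicasts one item from $o$ to the nodes of its $p$ points.

Fix $g$ and give rate 1 to the $p+1$ lines through $g$. Their targets are jointly achievable: use separate long paths to $t_g$, and direct links elsewhere.

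With speed-up $\beta$, each direct link that a job avoids adds at least $p/(2\beta)$ to its delay. So a rule meeting the targets avoids at most $4\beta$ of a line's direct links in expectation. If $\beta\le p/8$, averaging gives a point $g$ whose lines put load at least $(p+1)/2$ on its direct link. This exceeds the capacity $2\beta$. ∎

## VII. Conclusion

When links are undirected and processors differ only in speed, each job can be placed and routed from its own task graph. The worst-case price is $\Theta(\log n)$ in capacity, the same as for forwarding alone. For bounded applications with few terminals, one delay target per application replaces load feedback at a polylogarithmic speed-up. It remains open to close the gap between $k$ and $k^3$, to remove the dependence on $U$, and to treat the critical-path delay of a DAG.

## Appendix

### A. Proof of Theorem 1

**Proof of Lemma 2.** For a task set $Z$, the indicator that $u\in Z$ and $u$ has a successor outside $Z$ equals

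$$\mathbf 1[u\in Z]-\mathbf 1[u\text{ and all its successors lie in }Z].$$

This is submodular in $Z$. Applying it to both coordinates of a split gives

$$L(\sigma\wedge\sigma')+L(\sigma\vee\sigma')\le L(\sigma)+L(\sigma'). \tag{7}$$

Also $L(\bar\sigma)=L(\sigma)$. The function $w(\cdot)$ is nondecreasing and satisfies (7) with equality.

Let $\sigma$ and $\sigma'$ be any minimizers for $(S,\theta)$ and $(S',\theta')$.

First suppose $S\subseteq S'$ and $\theta\ge\theta'$. Then $\sigma\wedge\sigma'$ fits $S$ and $\sigma\vee\sigma'$ fits $S'$. Put

$$\delta=w(\sigma)-w(\sigma\wedge\sigma')=w(\sigma\vee\sigma')-w(\sigma')\ge0.$$

Replacing $\sigma,\sigma'$ by their meet and join changes the sum of the two objectives by at most $(\theta'-\theta)\delta\le0$. Neither objective can decrease, so $\sigma\wedge\sigma'$ is a minimizer for $(S,\theta)$.

Taking $(S',\theta')=(S,\theta)$ shows that minimizers are closed under meets, so a least one exists. Taking $\sigma$ to be the least minimizer gives $\sigma\le\sigma'$, which is part 1.

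Now suppose $S\cap S'=\emptyset$. Then $\sigma\wedge\bar\sigma'$ fits $S$, and $\sigma'\wedge\bar\sigma=\overline{\sigma\vee\bar\sigma'}$ fits $S'$. By (7), their total traffic is at most $L(\sigma)+L(\sigma')$. Their works are at most $w(\sigma)$ and $w(\sigma')$, respectively. Both are therefore minimizers. Taking $\sigma$ least gives $\sigma\le\bar\sigma'$. ∎

**Proof of Lemma 3.** For a task $u$, orient the edge above $C$ downward if $u\in I_C$ and upward if $u\in O_C$. Otherwise leave it unoriented. By (4), $N_u$ is the set of vertices with no outgoing edge. Following outgoing edges in a tree traces a simple path, which ends in $N_u$. So $N_u\ne\emptyset$.

We claim that every oriented edge points to a side of the tree containing all of $N_u$.

- If $u\in O_C$, then $u\in O_A$ throughout the subtree of $C$. That subtree misses $N_u$.
- If $u\in I_C$, every proper ancestor of $C$ has an outgoing edge toward $C$. If $A$ is incomparable with $C$, let $C'$ and $A'$ be the siblings whose subtrees contain $C$ and $A$. Then $u\in I_{C'}\subseteq O_{A'}\subseteq O_A$. So $N_u$ lies in the subtree of $C$.

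The claim gives the assertion about leaves. For a single-site task every edge is oriented, so no edge separates two vertices of $N_u$, and $|N_u|=1$.

Finally, let $(u,u')$ be an arc and let $A\in N_{u'}$. Follow outgoing edges for $u$ from $A$ to $N_u$. Each edge on this path points away from $A$ for $u$. By the claim, it does not point away from $A$ for $u'$. If it is the edge above $C$, then either $u\in I_C$ and $u'\notin I_C$, or $u\in O_C$ and $u'\notin O_C$. In both cases $u$ crosses $\sigma_C$. ∎

**Proof of Lemma 4.** Let $d$ be the shortest-path metric for link lengths $p_e$. We use the theorem of [11] in the following form. In polynomial time one can sample a laminar family, containing $V$ and all singletons, such that for all $v,v'\in V$,

$$\mathbb E\sum_{S:\ |S\cap\{v,v'\}|=1}\Delta_S\le O(\log n)\,d(v,v'),\qquad\text{where }\Delta_S=\operatorname{diam}_d(S^+).$$

The sum on the left is at most a constant times the distance in their tree. By Markov's inequality, an expected constant number of samples gives a family with

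$$\sum_{S\ne V}\Delta_S\,c(\partial S)\le K\sum_ep_ec_e,\qquad K=O(\log n). \tag{8}$$

Round each processor price up to a power of two, and let $\pi_S$ be the least rounded price in $S$. Among the children $C$ of $S$ with $\pi_C=\pi_S$, select one with the most nodes, and put $h(S)=h(C)$. Then $p_{h(S)}\le\pi_S$. Let each $\Pi_S$ be a shortest path, and set

$$\theta_S=\pi_S/\Delta_S.$$

Toward the root, $\pi_S$ does not increase and $\Delta_S$ does not decrease. So this is a template.

Let $\mathcal H=\{S_v:v\in V\}$. It consists of $V$ and all unselected children. Only sets in $\mathcal H$ have a nonempty path $\Pi_S$, and that path has price at most $\Delta_S$. Substituting $\theta_S$ into (5) gives

$$\sum_jp_j\rho_j\le2\sum_{S\ne V}\Delta_S\,c(\partial S)+2\sum_{S\in\mathcal H}\pi_S\,c(S). \tag{9}$$

To bound the last sum, fix a node $v$ and consider the sets of $\mathcal H$ that contain it. Each has $\pi_S\le2p_v$. They are of two kinds.

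- If $S\ne V$ and $\pi_{S^+}=\pi_S$, the selected sibling of $S$ is at least as large as $S$. Thus $|S^+|\ge2|S|$, and there are at most $\log_2n$ such sets.
- Otherwise $S=V$ or $\pi_{S^+}\le\pi_S/2$. The values $\pi_S$ of these sets are distinct powers of two, so they sum to at most $4p_v$.

Therefore

$$\sum_{S\in\mathcal H}\pi_Sc(S)=\sum_vc_v\sum_{S\in\mathcal H:\,v\in S}\pi_S\le(2\log_2n+4)\sum_vp_vc_v .$$

With (8) and (9), this proves the lemma for $\alpha_0=\max\{2K,\ 4\log_2n+8\}$. ∎

**Proof of Theorem 1.** Fix a template. By Lemma 2, the splits in step 4 are consistent. A task pinned at $v$ lies in $I_{\{v\}}$, and $h(\{v\})=v$. Lemma 3 therefore shows that step 5 produces an execution.

Suppose all jobs of a workload satisfying (3) use this template. Write $\sigma^a_S$ for the splits of application $a$. The traffic sent over $\Pi_S$ is

$$\sum_ar_aL(\sigma^a_S)\le\sum_ar_a\gamma_a(S,\theta_S)\le c(\partial S)+\theta_Sc(S).$$

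So the load on link $e$ is at most $\rho_e$.

A task run at $v$ lies outside $O_S$ for some $S\subseteq S_v$, and hence outside $O_{S_v}$. It runs at $v$ only once. If $S_v\ne V$, the load on $v$ is thus at most

$$\sum_ar_aw(\sigma^a_{S_v})\le\frac1{\theta_{S_v}}\sum_ar_a\gamma_a(S_v,\theta_{S_v})\le\rho_v .$$

If $S_v=V$, the load is at most $\sum_ar_aW_a\le c(V)=\rho_v$.

Averaging over the stored templates gives $F_j\le z_jc_j$, where $z$ has its final value. To bound it, let $\Phi=\sum_j2^{z_j}$. An iteration raises each $z_j$ by at most 1, and $2^t\le1+t$ on $[0,1]$. By Lemma 4, the iteration raises $\Phi$ by at most

$$\lambda\sum_jp_j\rho_j\le\lambda\alpha_0\Phi .$$

The probabilities $\lambda$ sum to at most 1, so $\Phi\le me^{\alpha_0}$ throughout. Since $m\le n^2$,

$$z_j\le\alpha:=2\log_2n+2\alpha_0=O(\log n).$$

Every iteration except the last raises some $z_j$ by exactly 1. There are therefore at most $m\alpha+1$ iterations. The work per job was bounded in Section IV. ∎

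### B. Proof of Theorem 2

Define the *latency* of a load vector $x$ as $\ell(x)=\sum_jx_j/c_j$. Let $x^a$ denote the mean loads of the strategies assumed in the theorem. We use only that

$$\sum_ar_ax^a\le c,\qquad \ell(x^a)\le\tau_a. \tag{10}$$

We reduce each application to two kinds of elementary applications, called *requests*.

- A *transfer* $(s,t,L)$ sends an item of size $L$ from $s$ to $t$. Its value (2) is $L$ if $S$ separates $s$ from $t$, and 0 otherwise.
- An *upload* $(s,L,W)$ sends an item of size $L$ from $s$ to one unpinned single-site task of work $W$. Its value (2) is $\min\{L,\theta W\}$ if $s\in S$, and 0 otherwise.

Removing unneeded links turns any execution of a request into a simple path. A transfer with $s=t$ and an upload with $W=0$ are *trivial*. We always serve them by the empty path.

**Step 1: A tree for each application.** Call a split *proper* if it fits some node set. Each terminal is then either inside or outside it. Put $J=\lfloor\log_2U\rfloor+1$. For $0\le i\le J$, let $\mathcal C_i$ be the set of proper splits with $L(\sigma)<2^i$. Two terminals are *$i$-equivalent* if no split in $\mathcal C_i$ separates them.

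In a split of $\mathcal C_0$, both $I$ and $O$ are closed under successors, and together they contain every task without a predecessor. By weak connectivity, the split is $(\mathcal T,\emptyset)$ or $(\emptyset,\mathcal T)$. So there is a single $0$-class. The set $\mathcal C_J$ contains every proper split, so the $J$-classes are singletons.

Form a tree whose vertices are the pairs $A=(B,i)$, where $B$ is an $i$-class. For $i\ge1$, the parent $A^+$ corresponds to the $(i-1)$-class containing $B$. Make the following choices.

- For each $A=(B,i)$, choose a terminal $s_A\in B$.
- Choose $\eta_A\in\mathcal C_i$ with $B$ inside and with the least possible work, and call this work $W_A$. The split $(\mathcal T,\emptyset)$ is a candidate, so $W_A\le W_a$.
- For distinct $A=(B,i)$ and $A'=(B',i)$, choose $\eta_{AA'}\in\mathcal C_i$ with $B$ inside and $B'$ outside, in such a way that $\eta_{A'A}=\bar\eta_{AA'}$.

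At a leaf $(\{s\},J)$ we have $W_A=0$, because we may put only the tasks pinned at $s$ inside.

Give the root the split $(\mathcal T,\emptyset)$, which equals its $\eta_A$. For every other vertex define

$$\sigma_A=\sigma_{A^+}\wedge\eta_A\wedge\bigwedge_{A'}\eta_{AA'},$$

where $A'$ ranges over the other vertices at the same level. These splits are consistent, since siblings satisfy $\sigma_A\le\eta_{AA'}\le\bar\sigma_{A'}$. By induction, $\sigma_A$ has $B$ inside.

By (7), $L$ is subadditive under meets. Level $i$ adds at most $k$ splits to the meet, each of traffic below $2^i$. Hence

$$L(\sigma_A)\le2k\cdot2^i,\qquad w(\sigma_A)\le W_A. \tag{11}$$

**Step 2: Requests that implement the application.** Each vertex $A=(B,i)$ issues the upload $(s_A,2^i,W_A)$. If $i\ge1$, it also issues the transfer $(s_A,s_{A^+},2^{i-1})$. There are at most $2k(J+1)$ requests.

Take any paths serving these requests. Place $A$ at the end of its upload path, so that each leaf is placed at its terminal. Map the tree edge $AA^+$ to the walk formed by the reversed upload path of $A$, the transfer path of $A$, and the upload path of $A^+$. By Lemma 3, this gives an execution of $a$.

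By (11), the traffic on this tree edge is at most $4k$ times the size of each of the three requests. Each request path serves at most $k+1$ tree edges, and the work at $A$ is at most $W_A$. Thus, on every resource,

$$\text{load of the execution}\ \le\ 8k^2\times\text{total load of its requests}. \tag{12}$$

**Step 3: Each request is nearly dominated by the application.** We claim that each request $q$ of $a$ satisfies $\gamma_q(S,\theta)\le\gamma_a(S,\theta)$ for all $S$ and $\theta$.

For the transfer of $A=(B,i)$, the two endpoints are $(i-1)$-equivalent. So every proper split separating them has traffic at least $2^{i-1}$.

For the upload, suppose $s_A\in S$ and $\sigma$ fits $S$. Either $L(\sigma)\ge2^i$, or $\sigma\in\mathcal C_i$. In the second case all of $B$ is inside, so $w(\sigma)\ge W_A$. This proves the claim.

By the claim and Lemma 1, request $q$ at rate 1 satisfies (3) for the capacities $x^a+\varepsilon\mathbf 1$, for every $\varepsilon>0$. Apply Theorem 1 with these capacities and let $\varepsilon\to0$. The set of strategies is compact, so $q$ has a strategy with mean load at most $\alpha x^a$. This strategy is used only in the analysis.

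Now round the positive works of uploads up to powers of two. Inequality (12) remains true, and each request has a strategy on simple paths with mean load at most $2\alpha x^a$. By (10), its mean latency is at most $2\alpha\tau_a$.

Every simple path serving a nontrivial request has latency in $[1/U,\,2nU]$. For an application with such a request, let $H_a$ be the least integer power of two that is at least $\min\{4\alpha\tau_a,\,2nU\}$. Under (10),

$$1/U\le H_a\le4nU,\qquad H_a\le8\alpha\tau_a .$$

By Markov's inequality, the latency is at most $H_a$ with probability at least $1/2$. Conditioning on this event gives a strategy with latency always at most $H_a$ and mean load at most $4\alpha x^a$.

Group the nontrivial requests by kind, size $L$, work $W$ and bound $H$. There are $O(\log^3(nU))$ groups, and each application has at most $k$ requests in a group. By (10), all requests of one group, at the rates of their applications, can be served with latency at most $H$ and total load at most $4\alpha k\,c$.

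**Step 4: Serving a group obliviously.** We use the following result.

> **[10, Theorem 3.1].** Consider an undirected graph with $N$ vertices and capacities in $[1/\mathrm{poly}(N),\mathrm{poly}(N)]$, and let $b\ge1$. Each pair of vertices within $b$ hops can be assigned a distribution over paths of $O(b\log^7N)$ hops, with the following property. For every demand between such pairs, the congestion is at most $O(\log^2N\log^2(b\log N))$ times the least congestion of a fractional routing on paths of at most $b$ hops.

Fix a group. Give link $e$ capacity $c_e/L$ and length $L/c_e$. For uploads, add a vertex $t$ and join each $v\in V$ to it by an edge of capacity $c_v/W$ and length $W/c_v$. An upload from $s$ is then a simple path from $s$ to $t$. For both kinds of request, path length equals latency, and edge congestion equals resource utilization.

Delete the edges longer than $H$. Replace each remaining edge of length $\lambda$ by a path of $\lceil n\lambda/H\rceil$ edges of the same capacity. A simple path of length at most $H$ now has at most $2n$ hops. Conversely, a simple path of $g$ hops between original vertices has length at most $gH/n$.

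Attach $nU$ pendant vertices to each component by unit-capacity edges. The capacities, which lie in $[1/(2U),U]$, are then polynomially bounded in the size of the component, and that size is $\mathrm{poly}(nU)$. Apply the quoted theorem to each component with $b=2n$, and shorten its paths to simple paths.

The resulting distributions depend only on the network, $U$ and the parameters of the group. For some $\Gamma=\mathrm{polylog}(nU)$, their paths have latency at most $\Gamma H$. By Step 3, they serve the group with load at most $4\alpha k\Gamma c$. A request with no path of latency at most $H$ cannot occur under (10), and may be served arbitrarily.

**Step 5: The rule.** Given $a$ and $\tau_a$, form the requests of Step 2, draw their paths as in Step 4, and assemble the execution. None of these steps uses the rates or the other applications.

By (12), the total load is at most

$$8k^2\cdot O(\log^3(nU))\cdot4\alpha k\Gamma\,c ,$$

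and every execution of $a$ has latency at most

$$8k^2\cdot2k(J+1)\cdot\Gamma\cdot8\alpha\tau_a .$$

Choose $\beta=k^3\,\mathrm{polylog}(nU)$ so that these bounds are at most $\beta c/2$ and $\beta\tau_a/2$. Let $\hat x^a$ and $\hat F$ be the loads under the rule. With speed-up $\beta$,

$$D_a=\sum_j\frac{\hat x^a_j}{\beta c_j-\hat F_j}\le\frac2\beta\,\ell(\hat x^a)\le\tau_a .\qquad∎$$
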